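# Sharp geometric bounds for affine policies in two-stage adaptive optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study affine policies for two-stage robust linear problems with nonnegative costs and decisions, whose right hand side ranges over a convex compact set $\mathcal U\subset\mathbb R^m_+$. We identify the smallest approximation bound that depends on $\mathcal U$ alone. It never exceeds the bound of Bertsimas and Bidkhori, and can be smaller by a factor $m/4$. For a polytope given by inequalities, it is the value of a linear program of polynomial size. We show that it is at most $\sqrt m$, with no sign restriction on the constraint matrices, and construct instances with ratio at least $\sqrt m-3-o(1)$. For permutation invariant sets the bound improves to $(1+\sqrt{1+3m})/3$, which is the exact value for the nonnegative part of the Euclidean ball when $m\ge 8$. We also find the exact value for every budgeted set with an integer budget.

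**Keywords** Adjustable robust optimization, Affine policies, Antiblockers, Tournaments

## 1 Introduction

This paper concerns the two-stage problem $\Pi_{Adapt}(\mathcal U)$,

$$
\begin{aligned}
z_{Adapt}(\mathcal U)=\min_{x,\,y(\cdot)}\ & c^Tx+\max_{b\in\mathcal U}d^Ty(b)\\
& Ax+By(b)\ge b,\quad x\ge0,\quad y(b)\ge0\qquad\forall b\in\mathcal U.
\end{aligned}\tag{1}
$$

The matrices $A\in\mathbb R^{m\times n_1}$ and $B\in\mathbb R^{m\times n_2}$ are arbitrary, the costs $c,d$ are nonnegative, and $\mathcal U\subset\mathbb R^m_+$ is convex and compact. All instances are assumed feasible. We write $z_{Aff}(\mathcal U)$ for the optimal value when $y(\cdot)$ must be affine, and ask how large $z_{Aff}(\mathcal U)/z_{Adapt}(\mathcal U)$ can be for a given set $\mathcal U$.

**Hardness.** Under standard complexity assumptions, Problem (1) has no polynomial time constant factor approximation, even for fractional set covering with a budget of uncertainty (Feige et al., 2007). An optimal affine policy, in contrast, can be computed efficiently for the usual uncertainty sets (Ben-Tal et al., 2004).

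**Approximability.** Bertsimas et al. (2011) show that static solutions lose at most a factor $1+\rho/s$, where $s$ is the symmetry of $\mathcal U$ and $\rho$ is its translation factor. Ben-Tal et al. (2020) build piecewise affine policies from simplices that dominate $\mathcal U$. Thomä et al. (2024) refine this approach and obtain the factor $2\sqrt m+1$ for general sets, again with piecewise affine policies.

**Affine Policies.** Bertsimas and Goyal (2012) prove that affine policies are optimal on a simplex, and lose at most $3\sqrt m$ when $A\ge0$. El Housni and Goyal (2017) give a permutation invariant instance on which the loss is at least $(m-1)/(6\sqrt m)$. Our starting point is the theorem of Bertsimas and Bidkhori (2015),

$$
z_{Aff}(\mathcal U)\le\frac{\lambda(1+\rho/s)}{\lambda+\rho/s}\cdot z_{Adapt}(\mathcal U),\tag{2}
$$

in which $\lambda$ is the simplex dilation factor of $\mathcal U$.

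Other results use information about the recourse matrix as well. For $B\ge0$ and packing polytopes $\mathcal U$, El Housni and Goyal (2021) and El Housni et al. (2024) give bounds that are polylogarithmic in $n_2$ and the number of packing constraints. Such bounds are not comparable with bounds that depend only on $\mathcal U$. Leclère (2026) characterizes when affine policies are optimal for all affine right hand sides, of arbitrary sign.

We replace the factor in (2) by a quantity $\kappa(\mathcal U)$, the *simplex domination factor*, and prove the following.

**(a)** The number $\kappa(\mathcal U)$ is exactly the supremum of $z_{Aff}/z_{Adapt}$ over all instances with uncertainty set $\mathcal U$ and any number of variables (Theorem 1). For a polytope, one linear program computes it.

**(b)** We have $\kappa(\mathcal U)\le\pi(\mathcal U)\le\sqrt m$, where the *polar factor* $\pi(\mathcal U)$ is given by a convex program. For down-monotone sets and their translates, $\kappa(\mathcal U)\ge\pi(\mathcal U)/2$ (Theorem 2).

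**(c)** The bound $\sqrt m$ is optimal up to an additive constant (Theorem 4):

$$
\sqrt m-3-o(1)\ \le\ \sup\frac{z_{Aff}(\mathcal U)}{z_{Adapt}(\mathcal U)}\ \le\ \sqrt m,
$$

where the supremum is over all sets and instances with $m$ rows. To our knowledge, only the order of growth was known before.

**(d)** Over permutation invariant sets, the same supremum is at most $(1+\sqrt{1+3m})/3$, with equality for every $m\ge8$ (Theorem 3).

Section 2 develops the geometry, and Section 3 proves the performance bounds. Section 4 evaluates them on specific sets and compares them with earlier bounds. Section 5 constructs the instances needed for (c).

## 2 Geometric Factors of Uncertainty Sets

We write $e$ for the vector of ones, $e_i$ for the unit vectors, and $J=ee^T$. Inequalities between vectors or matrices are entrywise. To avoid trivialities, $\mathcal U$ has more than one point.

### 2.1 The Simplex Domination Factor of a Convex Set

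A *simplex map* of $\mathcal U$ is a map

$$
\Phi(b)=\sum_{j=1}^Nw_j(b)\,v^j,
$$

where $N$ is arbitrary, $v^j\in\mathcal U$, and the $w_j$ are affine functions that are nonnegative and sum to one on $\mathcal U$. Replacing $w_1$ by $1-\sum_{j>1}w_j$, we may assume that they sum to one on all of $\mathbb R^m$. These are the maps that factor through a simplex of some dimension. In mathematical physics they are known as measure-and-prepare, or entanglement breaking, maps (see Jenčová, 2018). We define

$$
\kappa(\mathcal U):=\inf\{\alpha\ge1:\ \text{some simplex map }\Phi\text{ satisfies }\alpha\Phi(b)\ge b\ \ \forall b\in\mathcal U\}.\tag{3}
$$

This number is unchanged by scaling $\mathcal U$, duplicating a coordinate, or deleting a coordinate that is constant on $\mathcal U$.

We recall the quantities in (2), which we use only for full-dimensional sets.

- The symmetry $s$ is the largest number such that $b_0+s(b_0-\mathcal U)\subseteq\mathcal U$ for some $b_0\in\mathcal U$.
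- For this $b_0$, the translation factor is the least $\rho\ge0$ with $\mathcal U-(1-\rho)b_0\subseteq\mathbb R^m_+$.
- The simplex dilation factor is the least $\lambda$ such that $b_0\in S\subseteq\mathcal U\subseteq b_0+\lambda(S-b_0)$ for some simplex $S$.

The first two inclusions give an inequality of Bertsimas et al. (2011):

$$
(1+\rho/s)\,b_0\ge b\qquad\forall b\in\mathcal U.\tag{4}
$$

In our terms, the proof of (2) by Bertsimas and Bidkhori uses one particular simplex map.

**Lemma 1** *If $\mathcal U$ is full-dimensional, then $\Phi_0(b)=b_0+(b-b_0)/\lambda$ is a simplex map, and*

$$\kappa(\mathcal U)\le\frac{\lambda(1+\rho/s)}{\lambda+\rho/s}.$$

**Proof** The point $\Phi_0(b)$ lies in $S$, and its barycentric coordinates are affine in $b$. By (4),

$$
\Phi_0(b)\ge\Big(\frac1\lambda+\frac{1-1/\lambda}{1+\rho/s}\Big)b=\frac{\lambda+\rho/s}{\lambda(1+\rho/s)}\,b.\qquad\blacksquare
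$$

On a polytope, we can optimize over all simplex maps.

**Lemma 2** *Let $\mathcal U=\{b:Gb\le h\}$ be described by $L$ inequalities, one of which is $0^Tb\le1$. Then $\kappa(\mathcal U)$ is the value of the following linear program in $\mu\in\mathbb R^L$ and $V,Y\in\mathbb R^{m\times L}$:*

$$
\begin{aligned}
\min\ & h^T\mu\\
& G^T\mu=0,\quad GV\le h\mu^T,\quad \mu\ge0,\\
& (V-Y)h=0,\quad (Y-V)G=I,\quad Y\ge0.
\end{aligned}
$$

**Proof** Put $f(b)=h-Gb$. The equations say that $\mu^Tf(b)=h^T\mu$ and $Vf(b)-b=Yf(b)$ for all $b\in\mathbb R^m$. Since $\mathcal U$ is bounded, $GV\le h\mu^T$ says that column $l$ of $V$ is $\mu_lv^l$ for some $v^l\in\mathcal U$.

Take a feasible solution of value $\alpha$. For $b\in\mathcal U$ we have $Vf(b)\in\alpha\mathcal U$ and $Vf(b)\ge b$. Choosing $b$ to maximize $e^Tb$ shows that $\alpha\ge1$. The weights $\mu_lf_l(b)/\alpha$ and the points $v^l$ then define a simplex map as in (3).

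Conversely, let $\alpha$ and $\Phi$ be as in (3). By Farkas' lemma, each affine function that is nonnegative on $\mathcal U$ equals $\eta^Tf$ for some $\eta\ge0$. Write $w_j=\eta_j^Tf$, and set $\mu=\alpha\sum_j\eta_j$ and $V=\alpha\sum_jv^j\eta_j^T$. Then $\mu^Tf\equiv\alpha$ and $GV\le h\mu^T$. Applying Farkas' lemma to each coordinate of $Vf(b)-b=\alpha\Phi(b)-b$ gives the rows of $Y$. ∎

### 2.2 The Antiblocker of a Down-Monotone Set

A set $\mathcal V\subset\mathbb R^m_+$ is *down-monotone* if $0\le v'\le v\in\mathcal V$ implies $v'\in\mathcal V$. It is a *down-monotone body* if it is also convex, compact and full-dimensional. Its *antiblocker* (Fulkerson, 1971) is the down-monotone body

$$
\mathcal V^\circ:=\{q\ge0:\ q^Tv\le1\ \ \forall v\in\mathcal V\}.
$$

The next lemma is the down-monotone version of a classical fact about a convex body and its polar.

**Lemma 3** *Let $\mathcal V$ be a down-monotone body. Every $g\ge0$ with $\|g\|_2\le2$ belongs to $\mathcal V+\mathcal V^\circ$.*

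**Proof** The sum is convex, compact and down-monotone. If it does not contain $g$, there is $z\neq0$ with

$$z^Tg>\max_{v\in\mathcal V}z^Tv+\max_{q\in\mathcal V^\circ}z^Tq.$$

Replacing the negative entries of $z$ by zero preserves this inequality, so assume $z\ge0$. Let $a=\max_{v\in\mathcal V}z^Tv>0$. Then $z/a\in\mathcal V^\circ$, so $z^Tg>a+\|z\|_2^2/a\ge2\|z\|_2$. This contradicts $\|g\|_2\le2$. ∎

The antiblocker lets us describe all simplex maps.

**Lemma 4** *The simplex maps of a down-monotone body $\mathcal V$ are exactly the maps*

$$
\Phi(b)=\mathbb E\big[(1-q^Tb)\,v\big]+Xb,\tag{5}
$$

*where $(v,q)$ is a finitely supported random point of $\mathcal V\times\mathcal V^\circ$, and column $k$ of $X$ lies in $\mathbb E[q_k]\cdot\mathcal V$ for each $k$.*

**Proof** Suppose that $(v,q)=(v^j,q^j)$ with probability $a_j$. The functions $a_j(1-b^Tq^j)$ and $\mathbb E[q_k]b_k$ are nonnegative on $\mathcal V$ and together sum to one. Hence (5) is a simplex map.

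Conversely, write the weights of a simplex map as $w_j(b)=a_j+p_j^Tb-r_j^Tb$, where $p_j,r_j\ge0$ have disjoint supports. Since the weights sum to one,

$$\sum_ja_j=1,\qquad\sum_jp_j=\sum_jr_j.$$

Given $b\in\mathcal V$, set its coordinates outside the support of $r_j$ to zero. The resulting point is in $\mathcal V$, so $0\le r_j^Tb\le a_j$. Thus $r_j=a_jq^j$ with $q^j\in\mathcal V^\circ$. This also holds when $a_j=0$, because $\mathcal V$ contains a positive vector. Give $(v^j,q^j)$ probability $a_j$ and set $X=\sum_jv^jp_j^T$. Since $\sum_jp_j=\mathbb E[q]$, the columns of $X$ are as required. ∎

We obtain a weak duality bound. It is in the spirit of the dual bounds for affine policies in Kuhn et al. (2011) and Leclère (2026), but involves only the uncertainty set.

**Lemma 5** *Let $\mathcal V$ be a down-monotone body and $\sigma>0$. Let $Z$ be an $m\times m$ matrix whose rows $z^1,\dots,z^m$ lie in $\mathcal V$ and whose columns lie in $\sigma\mathcal V^\circ$. Define*

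$$
F:=\max_{v\in\mathcal V,\ q\in\mathcal V^\circ}\ \big\{e^Tv+\sigma e^Tq-v^TZq\big\}.
$$

*Every simplex map of $\mathcal V$ satisfies $\sum_i\Phi(z^i)_i\le F$. Consequently, $\kappa(\mathcal V)\ge\operatorname{tr}(Z)/F$.*

**Proof** By (5),

$$
\sum_i\Phi(z^i)_i=\mathbb E\big[e^Tv-v^TZq\big]+\sum_k\sum_iX_{ik}Z_{ik}.
$$

For each $k$, the last inner sum is at most $\sigma\,\mathbb E[q_k]$. This proves the first claim. If $\alpha\Phi(b)\ge b$ on $\mathcal V$, then $\alpha\Phi(z^i)_i\ge Z_{ii}$, and summing over $i$ proves the second. ∎

### 2.3 The Polar Factor of a Convex Set

For these definitions, first delete any coordinate that is constant on $\mathcal U$. Let

$$\ell_i=\min_{b\in\mathcal U}b_i,\qquad u_i=\max_{b\in\mathcal U}b_i,\qquad W=\operatorname{diag}(u-\ell).$$

The *deviation set* of $\mathcal U$ is

$$
\mathcal V:=\{v\ge0:\ \ell+Wv\le b\text{ for some }b\in\mathcal U\}.
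$$

Both $\mathcal V$ and $\mathcal V^\circ$ are down-monotone bodies that lie in $[0,1]^m$ and contain every $e_i$. The *polar factor* of $\mathcal U$ is

$$
\pi(\mathcal U):=\min\{\alpha\ge1:\ \alpha(\ell+Wg)\ge u\text{ for some }g\in\operatorname{conv}(\mathcal V\cup\mathcal V^\circ)\}.\tag{6}
$$

This is a convex program in $1/\alpha$ and $g$. Restricting $g$ to $\mathcal V$ corresponds to using static solutions, so the antiblocker represents the gain from affine recourse.

Finally, we measure how far $\mathcal U$ is from the coordinate hyperplanes by $\theta=\theta(\mathcal U):=\min_i\ell_i/u_i\in[0,1)$, and put

$$
f_\theta(a):=\Big(\theta+\frac{1-\theta}{a}\Big)^{-1}\qquad(a>0).
$$

The function $f_\theta$ is increasing, $f_0(a)=a$, and $1\le f_\theta(a)\le a$ for $a\ge1$.

## 3 On the Worst-Case Performance of Affine Policies

We begin with a lemma that transfers simplex maps from the deviation set to $\mathcal U$.

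**Lemma 6** *Let $\mathcal V$ be the deviation set of $\mathcal U$, and let $g\ge0$. Suppose that a simplex map $\Psi$ of $\mathcal V$ satisfies $\Psi(\xi)_i\ge g_i\xi_i$ for all $i$ and all $\xi\in\mathcal V$. If $\alpha\ge1$ and $\alpha(\ell+Wg)\ge u$, then $\kappa(\mathcal U)\le\alpha$. In particular, $\kappa(\mathcal U)\le f_\theta(\kappa(\mathcal V))$.*

**Proof** Write $\Psi(\xi)=\sum_jw_j(\xi)v^j$, and choose $b^j\in\mathcal U$ with $b^j\ge\ell+Wv^j$. For $b\in\mathcal U$, put $\xi=W^{-1}(b-\ell)\in\mathcal V$ and $\Phi(b)=\sum_jw_j(\xi)b^j$. This is a simplex map of $\mathcal U$, and

$$
\Phi(b)_i\ge(1-\xi_i)\ell_i+\xi_i(\ell_i+W_{ii}g_i)\ge\frac{(1-\xi_i)\ell_i+\xi_iu_i}{\alpha}=\frac{b_i}{\alpha}.
$$

For the last claim, take $g=e/a$ with $a>\kappa(\mathcal V)$, and use

$$
\ell+We/a\ge u/f_\theta(a)\qquad(a\ge1),\tag{7}
$$

which follows from $\ell\ge\theta u$. ∎

Our first theorem shows that $\kappa(\mathcal U)$ is the best bound that depends only on $\mathcal U$. The upper estimate extends the interpolation argument of Bertsimas and Goyal (2012).

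**Theorem 1** *Every instance of Problem (1) satisfies*

$$
z_{Adapt}(\mathcal U)\le z_{Aff}(\mathcal U)\le\kappa(\mathcal U)\cdot z_{Adapt}(\mathcal U).
$$

*For every $\mathcal U$ and $\varepsilon>0$, some instance with $A=0$ and $B\ge0$ has $z_{Aff}(\mathcal U)/z_{Adapt}(\mathcal U)\ge\kappa(\mathcal U)/(1+\varepsilon)$. If $\mathcal U$ is a polytope, we can take $\varepsilon=0$.*

**Proof** The first inequality holds by definition. Let $(x,y(\cdot))$ be feasible with worst-case cost $z$, and let $\alpha,\Phi$ be as in (3). Define

$$
\hat x=\alpha x,\qquad\hat y(b)=\alpha\sum_jw_j(b)\,y(v^j).
$$

This policy is affine and nonnegative on $\mathcal U$. Because the weights sum to one,

$$
A\hat x+B\hat y(b)=\alpha\sum_jw_j(b)\big(Ax+By(v^j)\big)\ge\alpha\Phi(b)\ge b.
$$

Its cost is $\alpha\sum_jw_j(b)\big(c^Tx+d^Ty(v^j)\big)\le\alpha z$. Taking infima gives the second inequality.

For the converse, take any $v^1,\dots,v^N\in\mathcal U$ and consider

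$$
A=0,\qquad c=0,\qquad B=[v^1\ \cdots\ v^N],\qquad d=e.\tag{8}
$$

Covering a maximizer of $e^Tb$ costs at least one, so $z_{Adapt}\ge1$. Let $y(\cdot)$ be a feasible affine policy with worst-case cost $\alpha$. Adding $\alpha-e^Ty(b)\ge0$ to $y_1(b)$ preserves feasibility. After this change, the functions $y_j/\alpha$ are the weights of a simplex map with $\alpha\Phi(b)\ge b$. Thus

$$
z_{Aff}(\mathcal U)\ge\kappa(\mathcal U)\quad\text{for every instance of the form (8).}\tag{9}
$$

Choose $v^1$ to be positive in every coordinate that does not vanish identically on $\mathcal U$. By compactness, we can choose the other points so that each $b\in\mathcal U$ satisfies $b\le v^j+\varepsilon v^1$ for some $j$. Then $z_{Adapt}\le1+\varepsilon$. For a polytope, taking the vertices gives $z_{Adapt}=1$. ∎

We next bound $\kappa$. The map we use is the sum of a constant and a diagonal linear map. Policies of this type appear in Bertsimas and Goyal (2012) and El Housni and Goyal (2021). Here Lemma 3 selects the two parts.

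**Theorem 2** *For every convex compact $\mathcal U\subset\mathbb R^m_+$,*

$$
\kappa(\mathcal U)\le\pi(\mathcal U)\le\frac{\sqrt m}{1+\theta(\sqrt m-1)}\le\sqrt m.
$$

*If $\mathcal U-\ell$ is down-monotone, then also $\kappa(\mathcal U)\ge\pi(\mathcal U)/2$.*

**Proof** Deleting constant coordinates only decreases $m$, so assume there are none. Let $g=tv+(1-t)q$ be optimal in (6), with $v\in\mathcal V$, $q\in\mathcal V^\circ$ and $t\in[0,1]$. Define

$$
\Psi(\xi)=tv+(1-t)\sum_iq_i\xi_i\,e_i.
$$

This is a simplex map of $\mathcal V$, because the remaining weight $(1-t)(1-q^T\xi)\ge0$ can be placed on the origin. Since $\xi_i\le1$, we have $\Psi(\xi)_i\ge g_i\xi_i$. Lemma 6 gives $\kappa(\mathcal U)\le\pi(\mathcal U)$.

By Lemma 3,

$$e/\sqrt m\in\tfrac12(\mathcal V+\mathcal V^\circ)\subseteq\operatorname{conv}(\mathcal V\cup\mathcal V^\circ).$$

Together with (7), this gives $\pi(\mathcal U)\le f_\theta(\sqrt m)$, which is the second inequality.

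Now suppose that $\mathcal U-\ell$ is down-monotone. Then $\mathcal U=\ell+W\mathcal V$, and each simplex map of $\mathcal U$ has the form $\Phi(\ell+W\xi)=\ell+W\Psi(\xi)$ for a simplex map $\Psi$ of $\mathcal V$. Representing $\Psi$ as in (5), we get

$$\Psi(e_i)_i\le\mathbb E[v_i]+X_{ii}\le\mathbb E[v_i+q_i].$$

Put $g=\frac12\mathbb E[v+q]\in\operatorname{conv}(\mathcal V\cup\mathcal V^\circ)$. If $\alpha\Phi(b)\ge b$ on $\mathcal U$, then evaluating coordinate $i$ at $b=\ell+We_i$, for each $i$, gives

$$u\le\alpha(\ell+2Wg)\le2\alpha(\ell+Wg).$$

Hence $\pi(\mathcal U)\le2\alpha$. ∎

Permutation invariance improves the leading constant from $1$ to $1/\sqrt3$.

**Theorem 3** *Let $\alpha_m=(1+\sqrt{1+3m})/3$. If $\mathcal U$ is invariant under all permutations of the coordinates, then*

$$\kappa(\mathcal U)\le f_\theta(\alpha_m)\le\alpha_m.$$

*If $m\ge8$, the set $\mathcal B=\{b\ge0:\|b\|_2\le1\}$ has $\kappa(\mathcal B)=\alpha_m$.*

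**Proof** The number $\beta=1/\alpha_m$ satisfies $m\beta^2+2\beta=3$. Put

$$
\hat e=e/\sqrt m,\qquad H=\sqrt m\,\beta I+J/\sqrt m.
$$

Each column of $H$ has squared norm $m\beta^2+2\beta+1=4$.

We first prove the upper bound. By Lemma 6, it suffices to show that $\kappa(\mathcal V)\le\alpha_m$ for every permutation invariant down-monotone body $\mathcal V$. Scale $\mathcal V$ so that $\max_{v\in\mathcal V}e^Tv=\sqrt m$. Then $\hat e\in\mathcal V^\circ$. Averaging a maximizer over all permutations shows that $\hat e\in\mathcal V$ as well.

By Lemma 3, the first column of $H$ is the sum of a point of $\mathcal V$ and a point of $\mathcal V^\circ$. After averaging over the permutations that fix the first coordinate, both points are constant on coordinates $2,\dots,m$. Permuting them to obtain the other columns gives

$$H=X+Y,$$

where $X$ and $Y$ are linear combinations of $I$ and $J$, with columns in $\mathcal V$ and $\mathcal V^\circ$ respectively. Since $Y$ is symmetric, its rows also lie in $\mathcal V^\circ$. Thus $Yb\le e$ for all $b\in\mathcal V$.

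By Lemma 4 with $v=q=\hat e$, the map $\Phi(b)=(1-\hat e^Tb)\hat e+Xb/\sqrt m$ is a simplex map. It satisfies

$$
\sqrt m\,\Phi(b)=e-Jb/\sqrt m+Xb=\sqrt m\,\beta b+(e-Yb)\ge\sqrt m\,\beta b.
$$

Hence $\kappa(\mathcal V)\le1/\beta$.

For the lower bound, note that $\mathcal B^\circ=\mathcal B$. We apply Lemma 5 with $Z=H/2$ and $\sigma=1$. For $v,q\in\mathcal B$, let $a=\hat e^Tv$ and $a'=\hat e^Tq$, both in $[0,1]$. Splitting off the components along $\hat e$ gives

$$
v^Tq\ge aa'-\sqrt{(1-a^2)(1-a'^2)}\ge2aa'-1.
$$

Therefore

$$
\frac{e^Tv+e^Tq-v^TZq}{\sqrt m}=a+a'-\frac{aa'}2-\frac\beta2v^Tq\le a+a'-\Big(\frac12+\beta\Big)aa'+\frac\beta2.
$$

The right side is affine in each of $a$ and $a'$, so it is maximized at a corner of $[0,1]^2$. The corner values are $\beta/2$, $1+\beta/2$ and $(3-\beta)/2$. For $m\ge8$ we have $\beta\le1/2$, so the last value is the largest. Since $\operatorname{tr}(Z)=\sqrt m\,(m\beta+1)/2$, we conclude that

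$$
\kappa(\mathcal B)\ge\frac{m\beta+1}{3-\beta}=\frac1\beta.\qquad\blacksquare
$$

## 4 On the Strength of the New Bounds

We now evaluate $\kappa$ on common uncertainty sets. Throughout this section, $m\ge2$.

**Budgeted uncertainty set.** For $1\le k\le m$, let

$$
\Delta_k=\{b\in[0,1]^m:e^Tb\le k\},\qquad\varphi(k)=\frac{k(m-1)}{m+k(k-2)}.
$$

The upper bound $\varphi(k)$ for budgeted sets is due to Thomä et al. (2024). We show that it is exact for integer $k\le m/2$, and improve it for $m/2<k<m$.

**Proposition 1** *For integer $k$,*

$$
\kappa(\Delta_k)=\begin{cases}\dfrac{k(m-1)}{m+k(k-2)},&k\le m/2,\\[3mm]\dfrac{m(m-1)}{m+k(m-2)},&k\ge m/2.\end{cases}
$$

**Proof** Let $t=(k-1)/(m-1)$ and $Z=(1-t)I+tJ$. The rows $z^i$ of $Z$ lie in $\Delta_k$, and their mean is $(k/m)e\ge te$. The simplex map

$$
\Phi(b)=\sum_i\frac{b_i}kz^i+\Big(1-\frac{e^Tb}k\Big)\frac kme\tag{10}
$$

satisfies

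$$\Phi(b)\ge te+\frac{1-t}kb\ge\Big(t+\frac{1-t}k\Big)b=\frac b{\varphi(k)}.$$

This proves the upper bound for $k\le m/2$ and for $k=m$.

For $k\le m-1$, another simplex map is

$$
\Phi'(b)=\frac1m\sum_j\Big(b_jz^j+(1-b_j)\frac k{m-1}(e-e_j)\Big).
$$

It satisfies

$$
m\Phi'(b)_i=b_i+k-\frac{e^Tb-b_i}{m-1}\ge b_i+k-\frac{k-b_i}{m-1}\ge(k+1-t)\,b_i.
$$

The last inequality holds because it is affine in $b_i$ and holds at $b_i=0$ and $b_i=1$. Thus $\kappa(\Delta_k)\le m/(k+1-t)$, which is the second expression.

For the lower bound, apply Lemma 5 to $Z$ with $\sigma=1-t+tk$. For fixed $q\in\Delta_k^\circ$, the coefficient vector $e-Zq$ of $v$ is nonnegative. We may therefore take $v$ to be the indicator vector of a set $K$ of size $k$. Then $\sigma e-Zv=(1-t)(e-v)$, and the objective equals $k+(1-t)\sum_{j\notin K}q_j$. Any $k$ coordinates of $q$ sum to at most one, so

$$
F\le k+\frac{m-k}{m-1}\max\Big\{1,\frac{m-k}k\Big\}.
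$$

Substituting into $\kappa(\Delta_k)\ge m/F$ gives both expressions. ∎

When $m=k^2$, we get $\kappa(\Delta_k)=(k+1)/2$. In this case $\pi(\Delta_k)=k$, because $e^Tg\le k$ on both $\Delta_k$ and $\Delta_k^\circ$. So the factor $2$ in Theorem 2 cannot be reduced.

Proposition 1 also corrects the entry $k(k+m)/(k^2+m)$ in Table 2 of Bertsimas and Bidkhori (2015). For $1<k<\sqrt m$, that entry is below the true worst case. For example, $m=5$ and $k=2$ give $14/9<8/5$. The entry rests on the estimate $\lambda(\Delta_k)\le k$, which therefore fails in this range. Inequality (2) itself is unaffected.

**Demand uncertainty set.** For $\mu\ge0$ and $\Gamma>0$, let

$$
\mathbf{DU}=\Big\{b\ge0:\ \Big|\sum_{i\in K}(b_i-\mu)\Big|\le\Gamma\sqrt{|K|}\quad\forall K\subseteq\{1,\dots,m\}\Big\}.
$$

Put $k=(m\mu+\sqrt m\,\Gamma)/(\mu+\Gamma)$, so that $\mathbf{DU}/(\mu+\Gamma)\subseteq\Delta_k$. Consider the point with coordinate $i$ equal to $\mu+\Gamma$ and all other coordinates equal to $\mu+\Gamma/(\sqrt m+1)$. It belongs to $\mathbf{DU}$, because $1+(n-1)/(\sqrt m+1)\le\sqrt n$ for $1\le n\le m$. After scaling, this point is $z^i$. The argument for (10) does not need $k$ to be an integer, so

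$$\kappa(\mathbf{DU})\le\varphi(k).$$

For $(\mu,\Gamma,m)=(2,4,4)$, $(3,9,9)$ and $(2,10,10)$, this gives the bounds $1.39$, $1.78$ and $1.95$. The geometric bounds reported for these parameters by Bertsimas and Bidkhori (2015) are $1.6$, $2.07$ and $2.15$.

**Norm balls.** Theorem 3 treats the Euclidean norm. For the other $p$-norms, the polar factor is asymptotically exact.

**Proposition 2** *Let $\mathcal U=\{b\ge0:\|b\|_p\le1\}$ with $p\ge1$, and put $k=m^{1-1/p}$. Then*

$$\frac m{k+m/k}\le\kappa(\mathcal U)\le\pi(\mathcal U)\le\min\{k,m/k\}.$$

*In particular, $\kappa(\mathcal U)=(1-o(1))\,m^{\min\{1/p,\,1-1/p\}}$ for fixed $p\ne2$.*

**Proof** The set $\mathcal U$ is its own deviation set, with $(k/m)e\in\mathcal U$ and $e/k\in\mathcal U^\circ$. These two points give the upper bound in (6). They also show that $e^Tv\le k$ on $\mathcal U$ and $e^Tq\le m/k$ on $\mathcal U^\circ$. Lemma 5 with $Z=I$ and $\sigma=1$ gives the lower bound. ∎

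**Products.** The gap between (2) and the true worst case can be linear in $m$.

**Proposition 3** *Let $m=2n$ and $\mathcal U=\{b'\in\mathbb R^n_+:e^Tb'\le1\}\times[0,1]^n$. Then $\kappa(\mathcal U)=1$, while the factor in (2) exceeds $m/4$.*

**Proof** The map $\Phi(b',b'')=(b',e)$ is a simplex map with $\Phi(b)\ge b$, so $\kappa(\mathcal U)=1$.

By (4), $(1+\rho/s)b_0\ge e$. Summing the first $n$ coordinates gives $\rho/s\ge n-1$.

Next, restrict the map $\Phi_0$ of Lemma 1 to $\{0\}\times[0,1]^n$ and project its values onto the cube. This gives a simplex map of the cube with linear part $I/\lambda$. Identify the cube with $[-1,1]^n$. The weights $a_j+p_j^T\xi$ then satisfy $\|p_j\|_1\le a_j$ and $\sum_ja_j=1$. Taking the trace of the linear part gives $n/\lambda=\sum_jp_j^Tv^j\le1$, so $\lambda\ge n$.

The factor in (2) is nondecreasing in $\lambda$ and in $\rho/s$. It is therefore at least $n^2/(2n-1)>m/4$. ∎

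Table 1 collects these results and the lower bound of the next section.

| No. | Uncertainty set | Earlier bound on $z_{Aff}/z_{Adapt}$ | Worst case of $z_{Aff}/z_{Adapt}$ |
|---|---|---|---|
| 1 | All sets | $3\sqrt m$, for $A\ge0$ | Between $\sqrt m-3-o(1)$ and $\sqrt m$ |
| 2 | Permutation invariant sets, $m\ge8$ | $3\sqrt m$, for $A\ge0$ | $(1+\sqrt{1+3m})/3$ |
| 3 | Nonnegative Euclidean ball, $m\ge8$ | $O(\sqrt m)$ | $(1+\sqrt{1+3m})/3$ |
| 4 | Nonnegative $p$-norm ball, fixed $p\ne2$ | $O(m^{\min\{1/p,\,1-1/p\}})$ | $(1-o(1))\,m^{\min\{1/p,\,1-1/p\}}$ |
| 5 | $\Delta_k$, integer $k\le m/2$ | $\varphi(k)$ | $\varphi(k)$ |
| 6 | $\Delta_k$, integer $k\ge m/2$ | $\varphi(k)$ | $m(m-1)/(m+k(m-2))$ |

**Table 1** Earlier upper bounds, and worst cases over instances with any number of variables.

## 5 Comparison with Worst-Case Instances

We now show that the bound $f_\theta(\sqrt m)$ of Theorem 2 is nearly attained, for every $\theta$. As in El Housni and Goyal (2017), we use a matrix with unit diagonal and off-diagonal entries $O(1/\sqrt m)$. The new ingredient is to place these entries on the arcs of a tournament, so that the square of the matrix is almost $J$.

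**Lemma 7** *Let $Q$ be a skew-symmetric $m\times m$ matrix with off-diagonal entries $\pm1$. Suppose that the off-diagonal entries of $(J+Q)^2$ lie in $[h_-^2,h_+^2]$, where $0\le h_-\le h_+$. Put*

$$
\tau=\frac1{h_++2},\qquad Z=(1-\tau)I+\tau(J+Q).
$$

*Let $R$ be the largest row sum of $Z$, let $C$ be its smallest column sum, and define*

$$
\bar F=R+(1-\tau^2h_-^2)\frac mC.
$$

*For every $\theta\in[0,1)$, there are a polytope $\mathcal U$ with $\theta(\mathcal U)=\theta$ and an instance with $A=0$ and $B\in\mathbb R_+^{m\times m}$ such that*

$$z_{Adapt}(\mathcal U)=1,\qquad z_{Aff}(\mathcal U)\ge f_\theta(m/\bar F).$$

**Proof** The matrix $Z$ has unit diagonal. For $i\ne k$, one of $Z_{ik}$ and $Z_{ki}$ is zero and the other is $2\tau\le1$. Hence $(Z^2)_{ii}=1$. For $i\neq k$,

$$
(Z^2)_{ik}=2\tau(1-\tau)(1+Q_{ik})+\tau^2\big((J+Q)^2\big)_{ik}.
$$

Since $4\tau(1-\tau)+\tau^2h_+^2=\tau^2(h_++2)^2=1$, we obtain

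$$
\tau^2h_-^2J\le Z^2\le J.\tag{11}
$$

Let $z^1,\dots,z^m$ be the rows of $Z$, and define

$$
\mathcal V=\{v:\ 0\le v\le z\text{ for some }z\in\operatorname{conv}\{z^1,\dots,z^m\}\}.
$$

This polytope is a down-monotone body in $[0,1]^m$ that contains every $e_i$. Its antiblocker is $\mathcal V^\circ=\{q\ge0:Zq\le e\}$. By (11), the columns of $Z$ lie in $\mathcal V^\circ$, so Lemma 5 applies with $\sigma=1$.

Fix $q\in\mathcal V^\circ$. Then $Ce^Tq\le e^TZq\le m$. Since $e-Zq\ge0$, the expression $e^Tq+v^T(e-Zq)$ is maximized over $v\in\mathcal V$ at some row $z^i$. By (11), its value there is

$$
e^Tz^i+\sum_k\big(1-(Z^2)_{ik}\big)q_k\le R+(1-\tau^2h_-^2)\,e^Tq\le\bar F.
$$

Thus every simplex map $\Psi$ of $\mathcal V$ satisfies $\sum_i\Psi(z^i)_i\le\bar F$.

Now let $\mathcal U=\theta e+(1-\theta)\mathcal V$, which has $\ell=\theta e$ and $u=e$. Its simplex maps are

$$\theta e+(1-\theta)\xi\ \mapsto\ \theta e+(1-\theta)\Psi(\xi),$$

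with $\Psi$ a simplex map of $\mathcal V$. If such a map satisfies the condition in (3), then coordinate $i$ at $\xi=z^i$ gives $\theta+(1-\theta)\Psi(z^i)_i\ge1/\alpha$. Averaging over $i$ yields $\kappa(\mathcal U)\ge f_\theta(m/\bar F)$.

Finally, use instance (8) with the $m$ columns $\theta e+(1-\theta)z^i$. Every point of $\mathcal U$ is dominated by a convex combination of these columns, so $z_{Adapt}=1$. Inequality (9) completes the proof. ∎

To choose $Q$, we use three classical facts.

1. For a prime $p\equiv3\pmod4$ with quadratic character $\chi$, the matrix $P_{ik}=\chi(k-i)$ is skew-symmetric and satisfies $Pe=0$ and $P^2=J-pI$ (Paley, 1933).
2. For all large $m$, the interval $[m,\,m+m/\ln^2m]$ contains a prime $p\equiv3\pmod4$. This follows from the prime number theorem for arithmetic progressions with its classical error term (Davenport, 2000).
3. The sum of $n$ numbers drawn without replacement from a list in $[-1,1]$ differs from its mean by at least $t$ with probability at most $2\exp(-t^2/(2n))$ (Hoeffding, 1963).

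**Theorem 4** *There are positive numbers $\gamma_m\ge\sqrt m-3-o(1)$, with $\gamma_m>\sqrt m-3$ for every prime $m\equiv3\pmod4$, such that the following holds. For every $m$ and $\theta\in[0,1)$, some instance with $A=0$, $B\in\mathbb R_+^{m\times m}$ and a polytope $\mathcal U$ with $\theta(\mathcal U)=\theta$ satisfies*

$$
\frac{z_{Aff}(\mathcal U)}{z_{Adapt}(\mathcal U)}\ge\frac{\gamma_m}{1+\theta(\gamma_m-1)}.
$$

**Proof** We apply Lemma 7 and take $\gamma_m=m/\bar F$.

First let $m\equiv3\pmod4$ be prime, and take $Q=P$. The off-diagonal entries of $(J+Q)^2$ all equal $m+1$, so we can take $h_-=h_+=h:=\sqrt{m+1}$. Then $R=C=h(h+1)/(h+2)$, and

$$
\bar F=\frac{h(h+1)}{h+2}+\frac{4(h^2-1)}{h(h+2)}=h+3-\frac{6h+4}{h(h+2)}\le h-\frac1h+3\le\sqrt m+3.
$$

Hence $\gamma_m\ge m/(\sqrt m+3)>\sqrt m-3$.

For any other large $m$, choose $p$ as in Fact 2. Delete a uniformly random set of $n=p-m$ indices from $P$, and let $Q$ be the remaining principal submatrix. Consider the $p$ lists $(P_{ij})_j$ and the $p(p-1)$ lists $(P_{ij}P_{jk})_j$ with $i\ne k$. Their entries lie in $[-1,1]$, and each list sums to $0$ or $1$.

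Apply Fact 3 to the deleted entries of each list, with $t=\sqrt{6n\ln p}$. The total failure probability is at most $p^2\cdot2p^{-3}<1$. So for some choice of the deleted set, all row sums of $Q$ and all off-diagonal entries of $Q^2$ have absolute value at most

$$\delta:=1+\sqrt{6n\ln p}=o(\sqrt m).$$

By skew-symmetry, the column sums obey the same bound.

Since $(J+Q)^2=mJ+JQ+QJ+Q^2$, we can take $h_\pm=\sqrt{m\pm3\delta}=\sqrt m+o(1)$. Every row and column sum of $Z$ is within $\tau\delta=o(1)$ of $1+\tau(m-1)$. Thus $R$ and $C$ both equal $\sqrt m-1+o(1)$. Moreover,

$$
1-\tau^2h_-^2=\frac{(h_++2-h_-)(h_++2+h_-)}{(h_++2)^2}=\frac{4+o(1)}{\sqrt m}.
$$

It follows that $\bar F=\sqrt m+3+o(1)$, and so $\gamma_m=\sqrt m-3+o(1)$.

For the finitely many remaining $m$, take $\gamma_m=1$, $\mathcal U=[\theta,1]^m$, $B=I$ and $d=e$. ∎

For prime $m\equiv3\pmod4$, these sets are invariant under cyclic shifts of the coordinates. The hypothesis of Theorem 3 therefore cannot be weakened to cyclic invariance.

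## 6 Concluding Remarks

The bound of Bertsimas and Bidkhori (2015) comes from contracting the uncertainty set into one inscribed simplex. Allowing every affine map that factors through a simplex gives the exact worst case for each set. For down-monotone sets, the antiblocker describes all such maps, and this description yields the sharp constants above.

Two questions remain open. The first is the additive constant in the general worst case, which we have placed between $0$ and $3+o(1)$. The second is the exact worst case over permutation invariant sets for $2\le m\le7$.
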